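# A Short Proof of the Convex Characterization of the Reachable Set for Hybrid Systems with Parametric Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying a hybrid system with uncertain parameters requires knowing which initial states reach a target whatever values the parameters take. Mohan, Shia and Vasudevan characterized this set by a linear program over measures, using a representation of the feasible measures by families of trajectories. This paper replaces that representation with one explicit test function. The argument determines exactly what the program computes, under the original hypotheses. It also shows that the original statement needs two corrections: the program can ignore a guard that a trajectory only grazes, and it cannot detect sets of zero volume. The theorem proven here contains every instance in which the original statement is true. Convergence of the semidefinite hierarchy follows by a short separation argument, and two examples show that both corrections are necessary.

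## 1 Introduction

A walking robot meets new terrain at every step. A natural model is a hybrid system whose parameters are drawn afresh at every reset. The initial states from which such a system reaches a target, whatever the draws, form its *uncertain backwards reachable set*. The main theorem of Mohan, Shia and Vasudevan [1, Theorem 10] identifies this set with the support of an optimal measure in a linear program, and its volume with the optimal value. Their convergence theorem for semidefinite relaxations [1, Theorem 16] rests on it.

The difficulty is to show that measures satisfying the linear constraint, the Liouville equation, obey the dynamics. Henrion and Korda [2], who introduced the program for continuous systems, use Ambrosio's superposition principle [3] for this purpose. The program was carried over to hybrid systems in [4]. The proof in [1] combines superposition with disintegration of the occupation and guard measures.

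Zhao, Mohan and Vasudevan [5] later gave a detailed representation theorem for controlled hybrid systems, on which [6] in turn relies. They explicitly exclude grazing, solve a non-homogeneous continuity equation in each mode, and join the resulting trajectories across resets. Recent work on continuous systems also proceeds through superposition [7].

This paper observes that the theorem needs only a fact about supports: the trajectory through any point where mass enters must meet a point where mass leaves. That fact follows by testing the Liouville equation with a bump function on a thin tube around the trajectory. Induction on the number of resets does the rest. No superposition principle, disintegration, measure on paths, or result of [1] is used.

The ingredients have precedents. The tube is built from the weighted squared distance of Grönwall's uniqueness argument. Similar estimates give weak–strong uniqueness of measure-valued solutions [8] and, closest to the present use, the absence of a relaxation gap for the Liouville equation without sources or resets [9]. Backward recursion for reachability under uncertainty is classical [10], as is the construction of certificates by convex separation [11, 12]. The contribution here is to localize the Grönwall estimate, so that it handles sources, sinks and state constraints at once.

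Section 2 fixes the systems and the problem; Section 3 proves the main theorem and treats the dual; Section 4 proves convergence of the relaxations; Section 5 covers free terminal time; Section 6 gives the two counterexamples; and Section 7 concludes. The test function is constructed in the Appendix.

## 2 Preliminaries

This section sets up the model and the sets to be compared.

### 2.1 Notation

For a compact set $S$, the finite nonnegative Borel measures on $S$ are denoted by $\mathcal M_+(S)$, and $\langle\mu,v\rangle=\int v\,d\mu$. The space $\mathcal C^1(S)$ consists of restrictions of functions that are continuously differentiable near $S$; polynomials are dense in it. Lebesgue measure is $\lambda$, the support of $\mu$ is $\operatorname{spt}\mu$, and $a_+=\max(a,0)$. Functions and measures on a disjoint union are specified piece by piece.

### 2.2 Quasi-Uncertain Hybrid Systems

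**Definition 1.** A *quasi-uncertain hybrid system* has finitely many modes $j$ and edges $e=(j,k)$, with the following data:

- compact sets $D_j\subset\mathbb R^{n_j}$ and $\Theta_j\subset\mathbb R^{m_j}$, and a probability measure $\mu_{\theta_j}$ on $\Theta_j$;
- Lipschitz vector fields $\tilde f_j\colon D_j\times\Theta_j\to\mathbb R^{n_j}$;
- pairwise disjoint compact guards $G_{(j,k)}\subset D_j\times\Theta_j$;
- continuous reset maps $R_{(j,k)}\colon G_{(j,k)}\to D_k$.

This includes the systems of [1]. Closedness of the guards is implicit there, since first hitting times are taken to be attained. Write

$$\mathcal D=\coprod_jD_j,\qquad \Omega=[0,T]\times\coprod_j(D_j\times\Theta_j),\qquad \Omega_G=[0,T]\times\bigcup_eG_e .$$

In mode $j$ the augmented state $z=(x,\theta)$ obeys $\dot z=f(z):=(\tilde f_j(z),0)$. Extend each $\tilde f_j$ to a Lipschitz map on the ambient Euclidean space. For $p=(s,z)\in\Omega$, let $\gamma_p$ be the solution with $\gamma_p(s)=z$. The *arc* from $p$ is

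$$A(p)=\{(t,\gamma_p(t))\mid t\ge s,\ (r,\gamma_p(r))\in\Omega\text{ for all }r\in[s,t]\}.$$

An arc ignores the guards, and it does not depend on the extension. The possible starts from $x\in D_j$, and the possible restarts from $q=(t,z)$ with $z\in G_{(j,k)}$, are

$$N_0(x)=\{(0,x)\}\times\operatorname{spt}\mu_{\theta_j},\qquad N(q)=\{(t,R_{(j,k)}(z))\}\times\operatorname{spt}\mu_{\theta_k}.$$

The relations $q\in A(p)$ and $p\in N(q)$ are closed, because the flow and the resets are continuous and all the sets involved are compact.

An *execution* from $x$ begins at some $p\in N_0(x)$ and follows $A(p)$ to its first point $q$ in $\Omega_G$. It then resets to a point of $N(q)$ and repeats the procedure. If an arc misses $\Omega_G$, the execution ends at the last point of that arc. As in [1], we assume the following.

**Assumption 2.** No execution has infinitely many resets.

Call a sequence $q_1,q_2,\dots$ in $\Omega_G$ a *chain* if each $q_{i+1}$ lies on the arc from some point of $N(q_i)$. The reset points of an execution form a chain.

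**Lemma 3.** *There is an integer $M$ such that no chain has $M$ terms.*

*Proof.* Suppose not. Cutting a chain of $n^2$ terms into $n$ blocks gives a chain $q^n_1,\dots,q^n_n$ that spans a time of at most $T/n$. Along a diagonal subsequence, $q_i^n\to q_i\in\Omega_G$ for every $i$. Since $f$ is bounded on the domains, the distance from $q^n_{i+1}$ to $N(q^n_i)$ tends to zero. Hence $q_{i+1}\in N(q_i)$. Shifted to time $0$, the sequence $q_2,q_3,\dots$ is an execution with infinitely many resets, contrary to Assumption 2. ∎

### 2.3 Problem Description

Let $X_{(T,j)}\subset D_j$ be compact targets, and put $\Omega_T=\{T\}\times\coprod_j(X_{(T,j)}\times\Theta_j)$. As in [1], $\Omega_T$ and $\Omega_G$ are disjoint. An execution *succeeds* if it ends in $\Omega_T$. Otherwise it *fails*, by missing the target or by leaving the domain. The uncertain backwards reachable set is

$$X_0=\coprod_jX_{(0,j)}=\{x\in\mathcal D\mid\text{every execution from }x\text{ succeeds}\}.$$

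An execution *grazes* if it resets at a point $q$ from which it could have kept flowing, that is, $A(q)\ne\{q\}$. Let $X_g$ be the set of states from which some execution grazes. It is empty if, for instance, the vector field points strictly out of the domain along the guards.

The linear program turns out to compute the reachable set $Y$ of the system in which resets at grazing points are optional. To define it, put $W_0=\emptyset$ and

$$E_n=\Omega_T\cup\{q\in\Omega_G\mid N(q)\subset W_n\},\qquad W_{n+1}=\{p\in\Omega\mid A(p)\cap E_n\ne\emptyset\},$$

$$Y=\{x\in\mathcal D\mid N_0(x)\subset W_M\}.$$

From $W_n$ the target can be reached with fewer than $n$ resets, whatever the draws.

**Lemma 4.** *The sets $E_n$, $W_n$ and $Y$ are compact, and $X_0\subset Y\subset X_0\cup X_g$.*

*Proof.* If $W_n$ is closed, then $N(q)\subset W_n$ is an intersection of closed conditions on $q$, one for each parameter value. So $E_n$ is compact. Then $W_{n+1}$ is a projection of the compact set $\{(p,q)\mid q\in A(p)\cap E_n\}$. The set $Y$ is compact for the same reason as $E_n$.

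An execution at $p\notin W_{n+1}$ either fails on $A(p)$ or resets at some $q\notin E_n$. In the second case it can restart outside $W_n$. If $x\notin Y$, start outside $W_M$ and keep choosing such restarts. Since $M$ resets are impossible, this execution fails. Thus $X_0\subset Y$.

A non-grazing execution at $p\in W_{n+1}$ traverses all of $A(p)$, so it visits $E_n$. It therefore succeeds or restarts in $W_n$. Since $W_0$ is empty, every non-grazing execution from $Y$ succeeds. ∎

## 3 Problem Formulation

This section states the programs of [1], with all modes collected into one equation, and determines their values. For $v\in\mathcal C^1(\Omega)$, let $\mathcal Lv=\partial_tv+\nabla_zv\cdot f$. For continuous $v$, define the averages over a fresh draw,

$$K_0v(x)=\int v(0,x,\theta)\,d\mu_{\theta_j}(\theta),\qquad Kv(t,z)=\int v(t,R_{(j,k)}(z),\theta)\,d\mu_{\theta_k}(\theta),$$

where $x\in D_j$ and $z\in G_{(j,k)}$. Primes denote adjoints.

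The unknowns are $\mu_0\in\mathcal M_+(\mathcal D)$, $\mu\in\mathcal M_+(\Omega)$, $\mu_T\in\mathcal M_+(\Omega_T)$ and $\mu_G\in\mathcal M_+(\Omega_G)$. The starting and final measures are $\mu_s=K_0'\mu_0+K'\mu_G$ and $\mu_f=\mu_T+\mu_G$. The *Liouville equation* $\mu_s+\mathcal L'\mu=\mu_f$ means

$$\langle\mu_s,v\rangle+\langle\mu,\mathcal Lv\rangle=\langle\mu_f,v\rangle\qquad\forall v\in\mathcal C^1(\Omega).\tag{1}$$

Two facts about supports drive the proof. The first is

$$x\in\operatorname{spt}\mu_0\ \Rightarrow\ N_0(x)\subset\operatorname{spt}\mu_s,\qquad q\in\operatorname{spt}\mu_G\ \Rightarrow\ N(q)\subset\operatorname{spt}\mu_s.\tag{2}$$

Indeed, let $v\ge0$ be continuous and positive at a point of $N(q)$. Then $Kv\ge0$ is continuous and positive at $q$, so $\langle\mu_s,v\rangle\ge\langle\mu_G,Kv\rangle>0$. The argument for $N_0(x)$ is the same.

The second is Lemma 10 in the Appendix: every solution of Eqn. (1) satisfies

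$$p\in\operatorname{spt}\mu_s\ \Rightarrow\ A(p)\cap\operatorname{spt}\mu_f\neq\emptyset.\tag{3}$$

### 3.1 The primal

The primal program of [1] is

$$\sup\ \langle\mu_0,1\rangle\quad\text{subject to Eqn. (1)},\quad\mu_0\le\lambda,\quad\langle\mu_T,1\rangle=\langle\mu_0,1\rangle.\tag{$P$}$$

In [1] the inequality is written with a slack measure. The last constraint is redundant, being Eqn. (1) with $v=1$.

**Theorem 5.**

1. *A measure $\mu_0\in\mathcal M_+(\mathcal D)$ is part of a solution of Eqn. (1) if and only if $\operatorname{spt}\mu_0\subset Y$.*
2. *The supremum in $(P)$ is attained and equals $\lambda(Y)$. Every optimal solution has $\mu_0=\lambda|_Y$.*
3. *Suppose that $Y\setminus X_0$ is a null set, as it is whenever $X_g$ is null. Then the optimal value is $\sum_j\lambda(X_{(0,j)})$, every optimal solution has $\mu_0=\lambda|_{X_0}$, and $\operatorname{spt}\mu_0$ equals $X_0$ up to a null set. The two sets are exactly equal when $X_0=\operatorname{spt}(\lambda|_{X_0})$, for example when $X_0$ is the closure of its interior.*

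*Proof.* *Necessity in part 1.* Suppose that Eqn. (1) holds and $\operatorname{spt}\mu_0\not\subset Y$. By (2), $\operatorname{spt}\mu_s$ contains a point outside $W_M$.

Given any $p\in\operatorname{spt}\mu_s\setminus W_{n+1}$, use (3) to choose $q\in A(p)\cap\operatorname{spt}\mu_f$. Then $q\notin E_n$. In particular $q\notin\Omega_T$, so $q\in\operatorname{spt}\mu_G$, and $N(q)$ contains a point $p'\notin W_n$. By (2), $p'\in\operatorname{spt}\mu_s\setminus W_n$. Repeating this step for $n=M-1,\dots,0$ produces a chain with $M$ terms, which contradicts Lemma 3.

*Sufficiency in part 1.* We show by induction that for each $\sigma\in\mathcal M_+(W_n)$ there are nonnegative measures $\mu,\mu_T,\mu_G$ on $\Omega,\Omega_T,\Omega_G$ with

$$\sigma+K'\mu_G+\mathcal L'\mu=\mu_T+\mu_G.\tag{4}$$

The case $n=M$, $\sigma=K_0'\mu_0$ is Eqn. (1). For $n=0$, take all measures to be zero.

Let $\sigma\in\mathcal M_+(W_{n+1})$. For $p=(s,z)\in W_{n+1}$, let $\tau(p)$ be the first time at which $A(p)$ meets $E_n$. The sublevel sets of $\tau$ are compact, by the projection argument of Lemma 4, so $\tau$ is Borel. Define finite measures $m$ and $\nu$ by

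$$\langle m,g\rangle=\int\!\!\int_s^{\tau(p)}g(t,\gamma_p(t))\,dt\,d\sigma(p),\qquad\langle\nu,g\rangle=\int g\big(\tau(p),\gamma_p(\tau(p))\big)\,d\sigma(p).$$

The Fundamental Theorem of Calculus gives $\sigma+\mathcal L'm=\nu$. Since $\nu$ is carried by $E_n$, it splits as $\nu_T+\nu_G$, with $\nu_T$ on $\Omega_T$, $\nu_G$ on $\Omega_G$, and $K'\nu_G\in\mathcal M_+(W_n)$. Apply the induction hypothesis to $K'\nu_G$, and add $(m,\nu_T,\nu_G)$ to the resulting triple. The sum satisfies Eqn. (4).

*Parts 2 and 3.* By part 1, the feasible initial measures in $(P)$ are exactly those with $0\le\mu_0\le\lambda|_Y$. This proves part 2. Lemma 4 gives $X_0\subset Y$ and $Y\setminus X_0\subset X_g$, so $\lambda|_Y=\lambda|_{X_0}$ in part 3. Finally, $\operatorname{spt}(\lambda|_Y)$ is a subset of full measure of the compact set $Y$. ∎

**Remark 6.** Theorem 10 of [1] asserts, without qualification, that $\operatorname{spt}\mu_0=X_0$ and that the optimal value is $\lambda(X_0)$. If this holds for a given system, part 2 forces $\lambda(Y\setminus X_0)=0$ and $X_0=\operatorname{spt}(\lambda|_{X_0})$. The two conditions in part 3 are therefore necessary as well as sufficient. Section 6 shows that each can fail.

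### 3.2 The dual

The proof of the main theorem is complete; the dual is needed only for the relaxations. After the multiplier of the redundant constraint is absorbed into $v$, the dual program $(D)$ of [1] minimizes $\langle\lambda,w\rangle$ over $v\in\mathcal C^1(\Omega)$ and $w\in\mathcal C(\mathcal D)$, subject to $w\ge0$ and

$$-\mathcal Lv\ge0\text{ on }\Omega,\qquad v\ge0\text{ on }\Omega_T,\qquad v-Kv\ge0\text{ on }\Omega_G,\qquad w-1-K_0v\ge0\text{ on }\mathcal D.\tag{5}$$

It is convenient to rearrange Eqn. (1) as

$$\langle\mu,-\mathcal Lv\rangle+\langle\mu_T,v\rangle+\langle\mu_G,v-Kv\rangle=\langle\mu_0,K_0v\rangle.\tag{6}$$

**Lemma 7.** *If $(v,w)$ satisfies (5), then $w\ge1$ on $Y$. Conversely, if $w\in\mathcal C(\mathcal D)$ and $w>1$ on $Y$, then some polynomial $v$ satisfies all four inequalities in (5) strictly.*

*Proof.* For $x\in Y$, Theorem 5 gives a solution of Eqn. (6) with $\mu_0=\delta_x$. Hence $w(x)-1\ge K_0v(x)\ge0$.

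For the converse, let $v$ range over the polynomials. The four left-hand sides in (5) then range over an affine subspace of $\mathcal C(\Omega\sqcup\Omega_T\sqcup\Omega_G\sqcup\mathcal D)$. Suppose that it misses the open convex cone of strictly positive functions. The Hahn–Banach and Riesz theorems give nonnegative measures $(\mu,\mu_T,\mu_G,\mu_0)$, not all zero, that define a functional which is nonpositive on the subspace.

A linear functional bounded above on an affine subspace is constant there. So Eqn. (6) holds for polynomials, and by density on $\mathcal C^1(\Omega)$. The point $v=0$ of the subspace gives $\langle\mu_0,w-1\rangle\le0$. Since $\operatorname{spt}\mu_0\subset Y$ by Theorem 5, this forces $\mu_0=0$.

Taking $v=1$ and then $v=t$ in Eqn. (6) gives $\mu_T=0$ and $\mu=0$. Hence $\mu_s=\mu_G\ne0$. By (2), $N(q)\subset\operatorname{spt}\mu_G$ for every $q\in\operatorname{spt}\mu_G$. This yields an infinite chain, which contradicts Lemma 3. ∎

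## 4 Numerical Implementation

This section deduces the convergence theorem [1, Theorem 16], with the same correction for grazing.

**Assumption 8.** The vector fields and resets are polynomial. Each piece of $\mathcal D$, $\Omega$, $\Omega_T$ and $\Omega_G$ is given as $S=\{y\mid h_1(y)\ge0,\dots,h_r(y)\ge0\}$ with polynomials $h_i$, one of which has the form $c-|y|^2$.

The ball constraint is the customary normalization, left implicit in [1]. It can be added to the description of any compact set. Let $Q_d(S)$ consist of the polynomials $s_0+\sum_is_ih_i$ in which the $s_i$ are sums of squares and every summand has degree at most $d$. Putinar's theorem [13] states that a polynomial strictly positive on such a set $S$ belongs to $Q_d(S)$ for all large $d$.

The semidefinite program $(D_d)$ is obtained from $(D)$ by taking $v,w$ to be polynomials of degree at most $d$, and replacing each condition "$\ge0$ on $S$" by membership in $Q_d(S)$. Three constraint sets in the display of $(D_d)$ in [1] differ from those in its program $(D)$. We read these as misprints and use the sets of $(D)$.

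**Theorem 9.** *Under Assumption 8, the optimal values of $(D_d)$ converge to $\lambda(Y)$. Let $(v_d,w_d)$ be feasible in $(D_d)$ and optimal up to an error that tends to zero, and put $X^d=\{x\in\mathcal D\mid w_d(x)\ge1\}$. Then*

$$X_0\subset Y\subset X^d\qquad\text{and}\qquad\lambda(X^d\setminus Y)\to0.$$

*In particular, $\lambda(X^d\setminus X_0)\to0$ if and only if $Y\setminus X_0$ is null.*

*Proof.* By Lemma 7, every feasible $w$ dominates the indicator function $I_Y$. So its cost is at least $\lambda(Y)$, and $Y\subset X^d$.

Fix $\varepsilon>0$. Since $Y$ is compact, $I_Y$ is a decreasing limit of continuous functions. The Weierstrass theorem therefore gives a polynomial $w>I_Y$ on $\mathcal D$ with $\langle\lambda,w\rangle\le\lambda(Y)+\varepsilon$. Lemma 7 supplies a polynomial $v$ that makes every constraint strict. The functions $\mathcal Lv$, $Kv$ and $K_0v$ are polynomials, so Putinar's theorem makes $(v,w)$ feasible in $(D_d)$ for all large $d$. The optimal values thus converge to $\lambda(Y)$, and

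$$\lambda(X^d\setminus Y)\le\langle\lambda,w_d\rangle-\lambda(Y)\to0.\qquad∎$$

## 5 Extensions

The free terminal time problem of [1, §5.1] needs no new argument. Replace $\{T\}$ by $[0,T]$ in the definition of $\Omega_T$, and let an execution end successfully as soon as it meets this set. In Lemma 4, a non-grazing execution now traverses its whole arc unless it has already succeeded. The other proofs use only that $\Omega_T$ is compact and disjoint from $\Omega_G$, so Theorems 5 and 9 hold unchanged. The inner approximations of [1, §5.2] concern a different program and are not treated here.

## 6 Examples

Both examples are polynomial and satisfy the hypotheses of [1]. Each $\Theta_j$ is a single point and is omitted.

### 6.1 A grazed guard

Let $T=3$, and take three modes:

- Mode 1 has $D_1=[0,1]$ and $\dot x=1$. Its guard $\{1\}$ resets to $(-1,1)\in D_2$.
- Mode 2 has $D_2=\{y\in\mathbb R^2\mid1\le|y|^2\le9\}$ and $\dot y=(1,0)$. Its guard is the unit circle, which resets by inclusion into $D_3$.
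- Mode 3 has $D_3=\{y\in\mathbb R^2\mid|y|^2\le4\}$, $\dot y=0$, and no guard.

The target is $\{y\in D_2\mid|y|^2\ge2\}$ in mode 2, and is empty in the other modes.

The execution from $x\in D_1$ enters mode 2 at time $1-x$. It touches the unit circle at $(0,1)$ at time $2-x$, and then remains in mode 3. Hence $X_{(0,1)}=\emptyset$.

The arc in mode 2, however, stays in $D_2$ and ends at time $3$ at the target point $(1+x,1)$. With $M=3$ this gives $D_1\subset Y$. The optimal value of $(P)$ therefore exceeds $\lambda(X_0)$ by at least $1$, and every $X^d$ contains $D_1$. So Theorems 10 and 16 of [1] both fail without a condition on grazing.

### 6.2 A reachable set of zero volume

Take one mode with $D_1=[-1,1]$, $\dot x=0$, no guard, and target $\{0\}$. Then $X_0=Y=\{0\}$, while the optimal $\mu_0$ is zero and has empty support. Even without grazing, $\operatorname{spt}\mu_0=X_0$ holds in general only up to a null set. Henrion and Korda [2] make this qualification for continuous systems.

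## 7 Conclusions

The linear program of [1] computes the compact set $Y$, which contains the uncertain backwards reachable set and differs from it only at states that can graze a guard. The proof follows supports along single trajectories and never decomposes a feasible measure. The same characterization, combined with one separation argument, gives convergence of the semidefinite hierarchy.

## A Propagation of supports

This appendix proves (3). It uses only the Lipschitz property of $f$ and the compactness of $\Omega$.

**Lemma 10.** *Let $\mu_s,\mu,\mu_f\in\mathcal M_+(\Omega)$ satisfy Eqn. (1). Then $A(p)$ meets $\operatorname{spt}\mu_f$ for every $p\in\operatorname{spt}\mu_s$.*

*Proof.* Work in the mode of $p$, and take the test function to be zero in all other modes. Let $\gamma=\gamma_p$, let $[s,a]$ be the time interval of $A(p)$, and let $\ell$ be a Lipschitz constant of the extended field $f$.

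Suppose that $A(p)$ misses $\operatorname{spt}\mu_f$. Since the arc ends at time $a$, there are times $b>a$ arbitrarily close to $a$ with $(b,\gamma(b))\notin\Omega$; if $a=T$, any $b>T$ will do. As $\operatorname{spt}\mu_f$ is closed, we can fix such a $b$ with $(t,\gamma(t))\notin\operatorname{spt}\mu_f$ for all $t\in[s,b]$.

The function

$$u(t,z)=e^{-2\ell t}|z-\gamma(t)|^2+(s-t)_+^2$$

is continuously differentiable, and

$$\mathcal Lu=2e^{-2\ell t}\Big[(z-\gamma(t))\cdot\big(f(z)-f(\gamma(t))\big)-\ell|z-\gamma(t)|^2\Big]-2(s-t)_+\le0 .$$

Its zero set is $\{(t,\gamma(t))\mid t\ge s\}$. By the choice of $b$, this misses the compact set

$$C=\big(\operatorname{spt}\mu_f\cap\{t\le b\}\big)\cup\big(\Omega\cap\{t=b\}\big).$$

Choose $\varepsilon>0$ with $u>\varepsilon$ on $C$, and put

$$v=(\varepsilon-u)_+^2\ \text{ for }t<b,\qquad v=0\ \text{ for }t\ge b.$$

Then $v$ vanishes near $\Omega\cap\{t=b\}$, so $v\in\mathcal C^1(\Omega)$. It also vanishes on $\operatorname{spt}\mu_f$. For $t<b$ we have $\mathcal Lv=-2(\varepsilon-u)_+\mathcal Lu\ge0$, and $\mathcal Lv=0$ elsewhere on $\Omega$. Finally, $v\ge0$ and $v(p)=\varepsilon^2>0$, with $p\in\operatorname{spt}\mu_s$. Eqn. (1) now gives the contradiction

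$$0=\langle\mu_f,v\rangle=\langle\mu_s,v\rangle+\langle\mu,\mathcal Lv\rangle\ge\langle\mu_s,v\rangle>0.\qquad∎$$

## References

[1] S. Mohan, V. Shia and R. Vasudevan, "Convex computation of the reachable set for hybrid systems with parametric uncertainty," arXiv:1601.01019, 2016.

[2] D. Henrion and M. Korda, "Convex computation of the region of attraction of polynomial control systems," *IEEE Transactions on Automatic Control*, vol. 59, pp. 297–312, 2014.

[3] L. Ambrosio, "Transport equation and Cauchy problem for non-smooth vector fields," in *Calculus of Variations and Nonlinear Partial Differential Equations*, Lecture Notes in Mathematics 1927, Springer, 2008.

[4] V. Shia, R. Vasudevan, R. Bajcsy and R. Tedrake, "Convex computation of the reachable set for controlled polynomial hybrid systems," in *IEEE Conference on Decision and Control*, pp. 1499–1506, 2014.

[5] P. Zhao, S. Mohan and R. Vasudevan, "Optimal control for nonlinear hybrid systems via convex relaxations," arXiv:1702.04310, 2017.

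[6] J. Miller and M. Sznaier, "Peak estimation of hybrid systems with convex optimization," arXiv:2303.11490, 2023.

[7] K. Sehnalová and M. Korda, "Bounding extreme events in dynamical systems over an infinite time horizon," arXiv:2609.30821, 2026.

[8] Y. Brenier, C. De Lellis and L. Székelyhidi Jr., "Weak-strong uniqueness for measure-valued solutions," *Communications in Mathematical Physics*, vol. 305, pp. 351–361, 2011.

[9] S. P. Chhatoi, D. Henrion, S. Marx and N. Seguin, "Optimizing quasi-dissipative evolution equations with the moment-SOS hierarchy," arXiv:2412.07361, 2024.

[10] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, pp. 233–247, 1971.

[11] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM Journal on Control and Optimization*, vol. 31, pp. 518–538, 1993.

[12] S. Prajna and A. Rantzer, "Convex programs for temporal verification of nonlinear dynamical systems," *SIAM Journal on Control and Optimization*, vol. 46, pp. 999–1021, 2007.

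[13] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana University Mathematics Journal*, vol. 42, pp. 969–984, 1993.
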